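# Half-Integral All-or-Nothing Flows in Planar Graphs: Contention Resolution and Routing in Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the all-or-nothing flow problem in undirected planar graphs with integer edge capacities and unit demands. The goal is to choose a valuable set of terminal pairs that can each send one unit of flow simultaneously. A constant-factor approximation was known for maximizing the number of pairs, but with weights only for special cases such as outerplanar graphs. We give a randomized constant-factor approximation in all planar graphs, for arbitrary weights and for any non-negative submodular objective. No capacity is violated, and each chosen pair uses two paths carrying half a unit each. If all odd-degree nodes lie on one face, a single path per pair suffices. These results follow from a contention resolution scheme for the multicommodity flow relaxation. The scheme also lets us route *all* pairs in few rounds. If the graph has $m$ unit-capacity edges and the pairs have a fractional routing of congestion $L$, then $O(L+\log m\log\log m)$ half-integral rounds suffice. In Eulerian planar graphs the rounds are integral, which gives an asymptotic constant-factor approximation for path colouring.

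**Keywords—** Network flows, all-or-nothing flow, edge-disjoint paths, contention resolution, path colouring

## 1. Introduction

We are given an undirected planar graph $G=(V,E)$ with integer capacities $u(e)$, and node pairs (*demands*) $s_1t_1,\dots,s_kt_k$. In the *all-or-nothing flow problem* (ANF) we choose a subset of the demands and send one unit of flow for each, within the capacities.

A subset is *routable* if this can be done with one path per demand. It is *half-routable* if it can be done with two paths per demand, possibly equal, each carrying $1/2$. Optimizing over routable sets is the maximum edge-disjoint paths problem (MEDP). A half-routable set is feasible for ANF, and it is routable with congestion 2. We call $G$ *nearly Eulerian* if all nodes $v$ with $u(\delta(v))$ odd lie on one face. Eulerian planar graphs and rectangular grids are examples.

Let $\mathcal P_i$ be the set of $s_it_i$-paths. Both problems have the relaxation

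$$
\sum_{P\in\mathcal P_i}f(P)=x_i\le 1\quad(1\le i\le k),\qquad \sum_{P\ni e}f(P)\le u(e)\quad(e\in E),\qquad f\ge0. \tag{1}
$$

For MEDP the integrality gap is $\Omega(\sqrt{|V|})$ even in planar graphs [12]. Chekuri, Khanna and Shepherd [5] showed that congestion 4 makes the planar gap constant, and Séguin-Charbonneau and Shepherd [24] reduced the congestion to 2. For Eulerian planar graphs, Kleinberg [15] and Kawarabayashi and Kobayashi [13] gave polylogarithmic approximations without congestion. ANF has a polylogarithmic approximation in general graphs [6], and a constant one with bounded fractionality in planar graphs [14].

The constant factors in [5], [14], [24] are for the *number* of routed demands. The framework of [5], [24] discards the flow across a sparse cut and charges it to the demands inside. This charging fails when the discarded demands are the valuable ones. With weights, constant factors are known for trees [7], for outerplanar graphs [18], and for instances whose flows can be uncrossed [8]. Submodular objectives have been handled on trees [9]. Our main result gives a guarantee to each demand separately.

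**Theorem 1.1.** *There are an absolute constant $\varepsilon>0$ and a randomized polytime algorithm with the following properties. Given a planar instance, a solution $(x,f)$ of (1) and a set $A$ of demands with $x_i>0$, it returns a half-routable set $S\subseteq A$ together with its routing. If $G$ is nearly Eulerian, then $S$ is routable. If $A$ contains each demand $i$ independently with probability $\varepsilon x_i$, then*
$$\Pr[i\in S\mid i\in A]\ge 1/2 .$$
*Moreover, for fixed $A$ and $i\in A$, enlarging $A$ does not increase $\Pr[i\in S]$.*

In the language of Chekuri, Vondrák and Zenklusen [9], this is a monotone $(\varepsilon,\frac12)$-balanced contention resolution scheme. By the example of [12], two paths per demand cannot be reduced to one in general.

For linear weights, the expected weight of $S$ is at least $\varepsilon/2$ times that of $x$. The vectors $x$ satisfying (1) form a down-closed polytope over which linear optimization is polytime. For such polytopes, [9] turns a monotone scheme with constant parameters into a constant-factor approximation for non-negative submodular functions. This gives the following.

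**Corollary 1.2.** *Consider unit demands and integer capacities in a planar graph. For non-negative weights, and for any non-negative submodular objective given by a value oracle, there are randomized constant-factor approximations for:*

1. *ANF, with half-integral flows and no congestion;*
2. *MEDP with congestion 2;*
3. *MEDP with no congestion, if $G$ is nearly Eulerian.*

Items 2 and 3 include the weighted and Eulerian questions raised in [24].

Now suppose that every demand must be served, and we minimize the number of rounds. With routable rounds this is *path colouring*, or wavelength assignment. It was studied for grid-like planar graphs by Kleinberg and Tardos [16] and for the grid by Rabani [19]. Repeating a maximization algorithm loses a logarithmic factor. The independence in Theorem 1.1 lets us make the loss additive.

**Theorem 1.3.** *Let $G$ be a planar graph with $m$ unit-capacity edges in which all demands can be routed fractionally with congestion $L$. A randomized polytime algorithm partitions the demands, with high probability, into $O(L+\log m\log\log m)$ half-routable sets. If $G$ is nearly Eulerian, the sets are routable.*

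Every partition has at least as many sets as the optimal fractional congestion. So this is a constant-factor approximation whenever the optimum is $\Omega(\log m\log\log m)$.

We now outline the proof. Each demand of $A$ draws one of its flow paths. A long path may almost surely meet an overloaded edge, so we cannot discard all paths that do. Instead, each path inspects the neighbourhoods of one face, its *anchor*, at every scale. Overloads away from the anchors are repaired by rerouting. In a ball that is far from all anchors, this is a single-sink flow problem. Section 2 shows how to combine such local solutions, and Section 3 uses this to reach constant congestion. In Section 4 we apply that result inside a sparse skeleton of $G$, and then spread the paths over the unused edges nearby.

Several ingredients are borrowed. Rerouting by face potentials is in the spirit of Schrijver [23]. The scales in Section 3 follow Whitney-type Lipschitz extension [17], and single-sink routing plays a related role in [5], [24]. Test (C) below is the usual pruning rule for trees (cf. [9]). The skeleton uses the duality between congestion and dual stretch [2]. The parity step in Section 4.4 is the sum-and-difference argument for two-commodity flows [22].

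## 2. Blending Local Routings

### 2.1. Joins and Potentials

Let $G$ be a connected plane multigraph with unit capacities, and let $X$ be its dual. The nodes of $X$ are the faces of $G$, and we identify the edges of the two graphs. Let $d$ be the distance in $X$, and let $B(y,\rho)$ be the ball of radius $\rho$ about a face $y$. For a set $B$ of faces, $E(B)$ denotes the edges with both faces in $B$. We often use the following fact.

(∗) *The boundaries of the faces on a walk in $X$ form a connected subgraph of $G$.*

Edge sets are added modulo 2. A *join* for demand $i$ is an edge set whose odd-degree nodes are exactly $s_i$ and $t_i$. Every join contains an $s_it_i$-path. A *routing* $\omega$ gives each demand a join $\omega_i$, and the *load* of an edge is the number of joins containing it.

For a walk $\gamma$ in $X$, let $\omega_i(\gamma)$ be the parity of the number of its steps that lie in $\omega_i$. Let $|\omega(\gamma)|$ count the demands with $\omega_i(\gamma)=1$. If $\gamma$ is closed, then it is a cut of $G$ modulo 2, so $\omega_i(\gamma)$ does not depend on the join. When this value is 1, we say that $\gamma$ *separates* $i$.

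A *potential* $g$ assigns a value $g_i(y)\in\mathbb Z_2$ to each demand and face. Write $|g(y)|$ for the number of demands with $g_i(y)=1$, and $\delta g_i$ for the set of edges whose two faces have different values. Then $\omega+\delta g$ is again a routing. Conversely, any two routings differ by some $\delta g$, since face boundaries span the cycle space.

### 2.2. Tools

We use five known results. In the first four, the graph is connected and planar, and the construction is polytime. The numbers $\alpha,\kappa\ge1$ are absolute integer constants.

**(T1)** [3] For every integer $r\ge1$, the nodes can be partitioned into *pieces* of diameter at most $\alpha r$, measured in the whole graph. The pieces can be 3-coloured so that distinct pieces of one colour are more than $10r$ apart.

**(T2)** [4] For every integer $r\ge1$, the nodes can be partitioned into *atoms*, each spanned by a tree of depth at most $r$. In the *atom graph*, obtained by contracting the atoms, the atoms of $y$ and $z$ are at distance at most $\kappa\lceil d(y,z)/r\rceil$. For $r=1$ we take singletons.

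**(T3)** [21], [11] Given a rooted spanning tree, there is a tree decomposition in which each bag is a union of at most three root paths. In particular, bounded radius implies bounded treewidth.

**(T4)** [1] For every $r$ there is a $\Delta$, depending only on $r$, and a random partition into parts that induce subgraphs of diameter at most $\Delta$. Each ball of radius $r$ lies in a single part with probability at least $9/10$.

**(T5)** [10, Ch. 8] In any graph, fix a node $v$, a node set $Z$ and an integer $q$. Consider the sets $S$ with $v\in S$, $S\cap Z=\emptyset$ and $|\delta(S)|\le q$. One can choose at most $4^q$ of them so that every connected one is contained in a chosen one.

Fix atoms of $X$ at scale $r$. A walk is *coarse with $\eta$ hops* if it consists of paths in atom trees joined by at most $\eta$ other edges. Its length is then at most $3(\eta+1)r$. The *coarse tree* rooted at a face $c$ consists of all atom trees together with a breadth-first tree of the atom graph grown from the atom of $c$.

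### 2.3. The Blending Lemma

Let $\omega$ be a routing, and suppose we have a linearly ordered family of *cells*. Each cell $Q$ has a set $Q^+$ of faces (its *domain*), an integer *width* $w_Q\ge1$, a *level* function $\lambda_Q:Q^+\to\mathbb Z$, and a potential $g^Q$ on $Q^+$. We assume:

1. $\lambda_Q$ changes by at most 1 along each edge of $E(Q^+)$, and every neighbour of a face of level at most $w_Q$ lies in $Q^+$.
2. Every face has level at most 1 in some cell.

Cell $Q$ proposes the routing $\sigma^Q=\omega+\delta g^Q$ on $E(Q^+)$. Demand $i$ is *disputed* at $y$ if two cells with $y$ in their domains give different values to $i$ at $y$. Suppose that each $X[Q^+]$ has a tree decomposition in which, for every bag, at most $b_Q$ demands are disputed somewhere in that bag.

**Lemma 2.1 (Blending).** *One can find a potential $g$, with each $g_i(y)$ equal to some $g_i^Q(y)$, as follows. If an edge $e=yz$ lies in $\omega_i+\delta g_i$, then there is a cell $Q$ with $y,z\in Q^+$ such that either $e\in\sigma_i^Q$, or $i$ is charged to $Q$ at $e$. At most $\lceil b_Q/w_Q\rceil$ demands are charged to $Q$ at $e$. A charge occurs only if $\lambda_Q(y)\ne\lambda_Q(z)$ and the domain of a later cell contains $y$ or $z$.*

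*Proof:* Fix $Q$. For each $i$, the bags in which $i$ is disputed form a union of disjoint maximal subtrees. Over all $i$, each bag lies in at most $b_Q$ of these subtrees. Colour the subtrees with $b_Q$ colours so that intersecting ones differ, and map the colours evenly to $\{1,\dots,w_Q\}$.

This defines a threshold $\theta_{i,Q}(y)$ at each $y\in Q^+$ where $i$ is disputed. It is the same at adjacent such faces. At any one face, at most $\lceil b_Q/w_Q\rceil$ demands share a threshold.

If $i$ is not disputed at $y$, let $g_i(y)$ be the common value. Otherwise take the value from the first cell with $\lambda_Q(y)\le\theta_{i,Q}(y)$, which exists by assumption 2.

Fix $i$ and $e=yz$. Only cells in which $y$ or $z$ has level at most $w_Q$ matter, and their domains contain both faces. For these cells we may use the same thresholds $\theta_Q$ at $y$ and $z$. Indeed, the thresholds agree if $i$ is disputed at both faces, and at an undisputed face any thresholds give the correct value.

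Let $Q$ be the first cell in which one of the two faces, say $y$, has level at most $\theta_Q$. Then $g_i(y)=g^Q_i(y)$. If also $g_i(z)=g^Q_i(z)$, the new join agrees with $\sigma^Q_i$ on $e$. Otherwise the value at $z$ comes from a later cell. Then $i$ is disputed at $z$, and $\theta_{i,Q}(z)=\lambda_Q(y)=\lambda_Q(z)-1$. Charge $i$ to $Q$. All demands charged to $Q$ at $e$ have the same threshold at $z$. ∎

## 3. A Constant Congestion Algorithm

### 3.1. Overview

Let $\mathcal P$ be an indexed family of nontrivial paths in $G$, each with a non-negative *mass*. We regard each path as a demand between its ends.

A *test* for $P$ is a pair $(W,p)$, where $W\subseteq\mathcal P$ and $p\ge1$ is an integer threshold. A set $\mathcal S\subseteq\mathcal P$ *passes* the test if fewer than $p$ members of $\mathcal S\setminus\{P\}$ lie in $W$. The *risk* of the test is $\operatorname{mass}(W)^p/p!$. It will bound the probability that a random set fails. We call $\mathcal S$ *admissible* if it passes all tests of all its members.

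**Theorem 3.1.** *There are absolute constants $\mu>0$ and $K\in\mathbb N$ with the following property. Suppose every edge of a connected plane graph carries mass at most $\mu$. Then one can compute tests, of total risk at most $1/10$ for each path, such that every admissible set has a routing of load at most $K$. The routing can be found in polytime.*

We define three kinds of test. Test (A) provides local routings. Tests (B) and (C) ensure that these differ little enough to be blended. Throughout the section, $\mathcal S$ is a nonempty admissible set.

### 3.2. Single-Sink Routing in a Ball

Add a pendant node $v_0$ inside some face $o$, and let $h(y)=d(o,y)$. A ball $B$ *encloses* $P$ if $P$ has no node in the component of $G-E(B)$ containing $v_0$. For example, $B(o,0)$ encloses every path. Define the *rank*

$$\operatorname{rk}(P)=\max\{h(y)-2\rho:\ B(y,\rho)\text{ encloses }P\}.$$

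Fix a ball $B(y_P,\rho_P)$ attaining the maximum, and call $y_P$ the *anchor* of $P$.

Order the paths by increasing rank. Place all path ends on a line, according to a depth-first order of $V$ starting at $v_0$. Break ties arbitrarily in both orders, and give each end the mass of its path.

**Test (A).** For each end $a$ of $P$, consider only the ends of paths preceding $P$. Let $W$ contain those of these paths that have an end $a'$ such that the considered ends strictly between $a$ and $a'$ have mass less than $\mu$. The threshold is 1.

Each such $W$ has mass at most $4\mu$.

**Lemma 3.2.** *The members of $\mathcal S$ whose anchors are more than $4\rho$ from $y$ have a routing of load at most 4 on $E(B(y,\rho))$. Hence a closed walk through $y$ of length at most $\rho$ separates at most $4\rho$ of them.*

*Proof:* Put $B=B(y,\rho)$. Call a path of $\mathcal P$ *early* if its rank is less than $h(y)-2\rho$.

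Suppose $P$ is not early and uses an edge of $E(B)$. Let $z$ be a face of that edge. By (∗), a shortest path from $z$ to $o$ meets $B(y_P,\rho_P)$, say at $z'$. Since $h(y)-h(y_P)\le2\rho-2\rho_P$,
$$d(z,z')=h(z)-h(z')\le h(y)+\rho-h(y_P)+\rho_P\le3\rho-\rho_P .$$
Thus $d(y,y_P)\le4\rho$. So among the members in the statement, those that are not early avoid $E(B)$, and we leave them unchanged.

Let $U$ be the component of $G-E(B)$ containing $v_0$. Every early path meets $U$. Let $S\subseteq V\setminus U$. An early path crosses $\delta(S)$ at least once for each end it has in $S$. Hence the early ends in $S$ have mass at most $\mu|\delta(S)|$. Also, $S$ is a union of at most $|\delta(S)|$ intervals of the depth-first order.

In one such interval, list the ends of the early members of $\mathcal S$. If two consecutive ends belong to different paths, then test (A) for the later path shows that early ends of mass at least $\mu$ lie between them. This applies to at least one of any two successive gaps. So an interval with early mass $\xi$ contains at most $2\xi/\mu+2$ listed ends. Summing over the intervals, $S$ contains at most $4|\delta(S)|$ of them.

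By the integral max-flow min-cut theorem, all ends of early members can be joined to $U$ by paths of total load at most 4. Complete each join inside $U$, which uses no edge of $E(B)$. ∎

### 3.3. Coarse Walks Between Anchors

Let $N$ be an integer constant, fixed in Section 3.4. For each $j\ge0$ with $2^j\le6|V(X)|$, take atoms at scale $2^j$.

An *$\eta$-cover* of the atom graph consists of the $\eta$-neighbourhoods of the pieces given by (T1) with $r=\eta$. We call these sets *regions*. Each atom lies in at most three regions. Each region has diameter at most $(\alpha+2)\eta$, and every ball of radius $\eta$ in the atom graph lies in a region. For each region $Z$, fix a coarse tree $T_Z$ rooted in $Z$.

We use an $\eta_1$-cover and an $\eta_2$-cover, where
$$\eta_1=\kappa N,\qquad \eta'=(2\alpha+5)\eta_1,\qquad \ell'=3(\eta'+3),\qquad \eta_2=4\kappa\ell'.$$
At scale $2^j$, the following tests have threshold $2^j$.

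**Test (B).** For each region $Z$ of the $\eta_1$-cover containing $y_P$, let $W$ contain the paths that share an edge with the root path of $y_P$ in $T_Z$.

**Test (C).** Let $Z$ be a region of the $\eta_2$-cover containing $y_P$. The edges outside $T_Z$ form a spanning tree of $G$. Contract those that do not have both faces in $Z$, and root the resulting tree independently of $P$. The ends of each path determine a path in this tree. The tree path of $P$ has at most two edges at its highest node. For each of these edges, let $W$ contain the paths whose tree paths use it.

The members of a set $W$ in (C) cross a fundamental cycle of $T_Z$, which has length $O_N(2^j)$. So $P$ has at most nine tests at this scale, each of mass $O_N(\mu2^j)$ and risk $(O_N(\mu))^{2^j}$. Once $N$ is fixed, we choose $\mu$ so that the risks of all tests (A), (B), (C) sum to at most $1/10$.

Let $Y$ be the set of anchors of $\mathcal S$, and let $\omega$ be the routing of $\mathcal S$ on its own paths.

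**Lemma 3.3.** *If $\gamma$ is a coarse walk at scale $2^j$ with $\kappa N$ hops between $y,y'\in Y$, then $|\omega(\gamma)|=O_N(2^j)$.*

*Proof:* Some region $Z$ of the $\eta_1$-cover contains $y$ and $y'$. By (B), each of their root paths in $T_Z$ meets at most $2^j$ members. Adding these two paths to $\gamma$ gives a closed walk $\gamma'$ with at most $\eta'$ hops and length at most $\ell'2^j$. It remains to count the members separated by $\gamma'$.

By Lemma 3.2, at most $4\ell'2^j$ of them have anchors more than $4\ell'2^j$ from $y$. The other anchors, and $\gamma'$ itself, lie in one region $Z'$ of the $\eta_2$-cover. Modulo 2, $\gamma'$ is a sum of at most $\eta'$ fundamental cycles of $T_{Z'}$. Each of these is the cut defined by an edge $e$ of the tree in (C).

Consider the members anchored in $Z'$ whose tree paths use $e$. Choose one, $P$, whose highest node is deepest. All the others use the top edge of the tree path of $P$ on the side of $e$. So by (C) there are at most $2^j$ such members. ∎

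### 3.4. The Overall Routing

Let $\beta$ be the least number such that every closed walk of length $\ell$ separates at most $\beta\ell$ members of $\mathcal S$. We bound the load in terms of $\beta$, and then bound $\beta$ by the load.

Put $r(z)=d(z,Y)$, and fix a shortest path from each face $z$ to $Y$. Let $g^0_P(z)$ be the parity of $P$ on that path, and set $\omega^0=\omega+\delta g^0$.

**Lemma 3.4.** *If a walk $\gamma$ starts at $z$ and has length at most $r(z)/2+1$, then $|\omega^0(\gamma)|\le M(r(z)+1)$. Here $M=C_N+C\beta/N$, where $C$ is absolute and $C_N\ge1$ depends only on $N$.*

*Proof:* Write $r=r(z)$. Extend $\gamma$ at both ends by the fixed shortest paths. This gives a walk $\hat\gamma$ between two anchors, of length at most $3(r+1)$, with $\omega(\hat\gamma)=\omega^0(\gamma)$.

Let $j\ge0$ be least with $N2^j\ge3(r+1)$. If $j=0$, Lemma 3.3 applies directly to $\hat\gamma$. Otherwise $2^j<6(r+1)/N$. Cut $\hat\gamma$ into at most $N$ segments of length $2^j$, the last possibly shorter. Replace each segment by a coarse walk with $\kappa$ hops and the same ends. Modulo 2 the result is a coarse walk with $\kappa N$ hops, so it contributes $O_N(2^j)$ by Lemma 3.3.

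A segment and its replacement form a closed walk of length at most $\ell=7\kappa2^j$. If the segment starts more than $4\ell$ from $Y$, this closed walk separates at most $4\ell$ members, by Lemma 3.2. Otherwise it separates at most $\beta\ell$.

Only $O(\kappa)$ segments are of the second kind. On the two shortest paths, only the first $4\ell$ steps from the anchor are within $4\ell$ of $Y$. The faces of $\gamma$ are at least $r/2-1$ from $Y$, so if one of them is within $4\ell$, then $\gamma$ has length at most $4\ell+2$.

The total is therefore $O_N(2^j)+4\ell N+O(\kappa)\beta\ell$. The lemma follows from $\ell<42\kappa(r+1)/N$. ∎

*Proof of Theorem 3.1:* The hidden constants in this proof do not depend on $N$. Put $\Lambda=100\alpha$. The *band* of scale 1 consists of the faces with $r(z)<2\Lambda$. For $t=2,4,8,\dots$, the band of scale $t$ consists of those with $\Lambda t\le r(z)<2\Lambda t$.

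A cell $Q$ of scale $t$ is a nonempty intersection of this band with a piece given by (T1) at scale $t$. Its domain is its $t$-neighbourhood, its level function is $1+d(\cdot,Q)$, and its width is $t$. Choose $c_Q\in Q$ and put $B_Q=B(c_Q,6\alpha t)$. Order the cells arbitrarily.

If $t\ge2$, then $r(c_Q)>24\alpha t$. Lemma 3.2 gives a routing $\sigma^Q=\omega^0+\delta g^Q$ of all of $\mathcal S$ with load at most 4 on $E(B_Q)$. We normalize so that $g^Q(c_Q)=0$. If $t=1$, we take $g^Q=0$. In both cases,

$$\sigma^Q\text{ has load }O(M)\text{ on }E(B_Q),\qquad |g^Q(z)|=O(Mt)\text{ for }z\in B_Q. \tag{2}$$

For $t=1$ this follows from Lemma 3.4 applied to single edges. For $t\ge2$, apply that lemma to a shortest path $\gamma$ from $c_Q$ to $z$, and use $g^Q(z)=\omega^0(\gamma)+\sigma^Q(\gamma)$.

Next we bound $b_Q$. Let $\pi$ be a shortest path from $c_Q$ to a face of $Q^+$. Its length is at most $2\alpha t$. Suppose the domain of a cell $Q'$ of scale $t'$ meets $\pi$. Then $d(c_Q,c_{Q'})\le2\alpha(t+t')$. The definition of the bands now forces $t/2\le t'\le2t$, and hence $\pi\subseteq B_{Q'}$. Domains of scale $t'$ and of one colour are more than $8t'$ apart. So $O(1)$ domains meet $\pi$.

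For two such cells $Q',Q''$, the potential $g^{Q'}+g^{Q''}$ has $O(Mt)$ nonzero entries at $c_Q$, by (2). It changes along $\pi$ according to $\sigma^{Q'}+\sigma^{Q''}$, that is, in $O(M)$ entries per edge. Thus $O(Mt)$ demands are disputed on $\pi$. Apply (T3) to a breadth-first tree from $c_Q$, and restrict the bags to $Q^+$. This gives $b_Q=O(Mt)$.

Each face lies in $O(1)$ domains. Lemma 2.1, applied to $\omega^0$, therefore gives a routing of load at most $C_0M$, with $C_0$ absolute. Every member separated by a closed walk must use one of its edges, so
$$\beta\le C_0M=C_0C_N+C_0C\beta/N .$$
Fix $N\ge2C_0C$. Then $\beta\le2C_0C_N$, and the load is at most $K=\lceil2C_0C_N\rceil$. The construction is polytime and does not need the value of $\beta$. ∎

## 4. An Algorithm without Congestion

### 4.1. The Skeleton

We now prove Theorem 1.1. We may assume that $f$ has polynomially many flow paths. Give each the mass $\varepsilon f(P)\le\varepsilon$. Reduce all capacities to at most $k+1$, preserving their parity, and replace each edge $e$ by $u(e)$ parallel unit edges. Assign the paths greedily to the least loaded copies, so that every edge carries mass at most $2\varepsilon$. We treat the components of $G$ separately.

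Let $D$ be an absolute integer constant, fixed in Section 4.4. We choose $\varepsilon$ last. Apply (T1) to $X$ at scale $D$, and let $X_1,X_2,X_3$ be the colour classes. A *cell of colour $c$* is now a component of the subgraph of $X$ induced by the faces within $3D$ of $X_c$. Put
$$R=(\alpha+6)D,\qquad \rho=4(\kappa+1)R,\qquad q=2\rho+1 .$$
Each cell $Q$ has diameter at most $R$ in $X$. Choose $c_Q\in Q$ and put $B_Q=B(c_Q,\rho)$.

Take atoms at scale $R$. Apply (T4) to the atom graph with radius $\kappa\lceil(4\rho+q+2)/R\rceil$, and call the resulting sets of faces *districts*. We divide $E$ into three sets.

- $H$ consists of the edges between different districts. Its components in $G$ are called *islands*.
- $F$ is a forest in $X$ with one rooted spanning tree of depth $O(1)$ for each district. It contains all atom trees.
- $T=E\setminus(H\cup F)$. By planar duality, $T$ is a spanning tree of $G/H$. We root it arbitrarily.

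Let $d(y,H)$ be the distance from $y$ to the nearest face incident with an edge of $H$. A face is *remote* if $d(y,H)>4\rho+q+1$. Each face is remote with probability at least $9/10$.

For a flow path $P$, let $g(y)$ be its parity on the root path of $y$ in $F$. The join $P'=P+\delta g$ avoids $F$. If $e\in P'$, then $P$ uses $e$ or an edge on the root path of one of its faces. So the joins $P'$ put mass $O(\varepsilon)$ on each edge.

The set $P'\cap T$ is the path $\tau_P$ of $T$ between the ends of $P$. Call its highest node the *apex* of $P$. If the apex is an island $I$, then $P'\cap I$ has zero or two odd nodes. In the latter case, choose a path between them in $P'\cap I$ and call it the *middle* of $P$.

### 4.2. Small Cuts Near the Skeleton

We will spread the middles over the edges near $H$. A small cut separating a demand could prevent this, so we first show that few such cuts matter.

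Choose a face $o$, and a node $v_0$ on it. If $G$ is nearly Eulerian, let $o$ be the face containing the odd nodes. Let $P$ have ends $s$ and $t$. An *$s$-bond* is a set $S\ni s$ with $t,v_0\notin S$ and $|\delta(S)|\le q$, such that $S$ and $V\setminus S$ are connected. Then $\delta(S)$ is a cycle of $X$.

Fix a shortest path $\pi_s$ from a face at $s$ to $o$. By (∗), it meets every such cycle. If $s$-bonds exist, let $y_s$ be the last face of $\pi_s$ that lies on one of their cycles. Define $y_t$ symmetrically.

Call $P$ *padded* if $o$, $y_s$ and $y_t$ are remote, ignoring any that are undefined. These faces do not depend on $H$, so $P$ is padded with probability at least $7/10$.

A *zone* is a component of the union of the boundaries of the faces with $d(y,H)\le4\rho$. Every island lies in one zone. A padded path *obstructs* a zone $Z$ if it is separated by a cycle of $X$ with at most $q$ edges, all of them in $Z$.

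**Lemma 4.1.** *The paths obstructing a zone $Z$ have mass at most $2\varepsilon q4^q$.*

*Proof:* Let $P$ obstruct $Z$. Name its ends so that the cycle is $\delta(S)$ for an $s$-bond $S$. Note that $P$ meets $Z$. Let $y$ be a face on both $\delta(S)$ and $\pi_s$. Then $d(y,H)\le4\rho+1$, so $y$ precedes $y_s$ on $\pi_s$ by more than $q$ steps.

Let $S^*$ be an $s$-bond whose cycle contains $y_s$. All faces of this cycle are within $q$ of $y_s$. Hence $\delta(S^*)$ has no edge in $Z$, and no edge on a face of $\pi_s$ up to $y$. By (∗), $Z$ lies in $S^*$.

Thus $t$ lies in the connected set $V\setminus S^*$, which contains $v_0$, avoids $Z$, and has at most $q$ boundary edges. By (T5), $t$ lies in one of at most $4^q$ fixed sets that avoid $Z$ and have at most $q$ boundary edges. The path $P$ crosses the boundary of that set. ∎

### 4.3. Selecting the Demands

A cell $Q$ is *free* if $E(B_Q)\cap H=\emptyset$. A path $P$ *marks* a face $y$ if there is a free cell $Q\ni y$ such that $\tau_P$ is even on all closed walks in $B_Q$, and odd on the walks in $B_Q$ from $c_Q$ to $y$.

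Let $\Gamma$ be the graph whose nodes are the faces, the edges outside $H$, and the nodes of $G/H$. Each such edge is adjacent in $\Gamma$ to its faces and its ends. The *footprint* of $P$ is the following set of nodes of $\Gamma$:

- the edges and nodes of $\tau_P$, except the apex;
- the faces marked by $P$, and all edges incident with them.

**Lemma 4.2.** *The graph $\Gamma$ has treewidth $O(1)$. Each footprint has at most two components. Each node of $\Gamma$ lies in footprints of total mass $O(\varepsilon)$.*

*Proof:* The graph $\Gamma$ is planar, being a minor of the barycentric subdivision of $G$. The faces of one district, the edges inside it, and their ends form a subgraph of bounded radius. These subgraphs meet only at islands. The districts are the faces of the plane graph $H$, and the incidence graph between the faces and components of a plane graph is a tree. So the subgraphs are glued at single nodes in a tree-like way, and (T3) bounds the treewidth.

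Removing the apex leaves at most two components of $\tau_P$. From a face marked through $Q$, walk inside $Q$ towards $c_Q$. The walk must cross an edge of $\tau_P$, and all faces before the first crossing are marked. So every marked face is connected to $\tau_P$ within the footprint.

An edge lies in paths $\tau_P$ of mass $O(\varepsilon)$. If $\tau_P$ contains a node other than its apex, it contains the parent edge of that node. If $P$ marks $y$ through $Q$, then $\tau_P$ meets a fixed shortest path from $c_Q$ to $y$. That path has length at most $R$, and $y$ lies in at most three cells. These facts give the mass bound. ∎

Fix a rooted tree decomposition of $\Gamma$ of bounded width. A padded path $P$ receives the following tests. The first three have threshold 1, and the last three apply only if its apex is an island $I$.

- **(a)** For each component of its footprint, take the highest bag meeting that component. Let $W$ contain the paths whose footprints meet this bag.
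- **(b)** Let $W$ contain the paths whose $T$-paths use the parent edge of $I$.
- **(c)** Let $W$ contain the paths obstructing the zone of $I$.
- **(d)** If $P$ has a middle, use its tests from Theorem 3.1, applied to the graph $I$ and the family of all middles in $I$.

The sets in (a)–(c) have mass $O(\varepsilon)$. Choose $\varepsilon$ so that their total risk is at most $1/10$, and so that the middles put mass at most $\mu$ on each edge.

**The algorithm.** Each demand $i\in A$ independently draws a path $P\in\mathcal P_i$ with probability $f(P)/x_i$. The demand and its path are *kept* if $P$ is padded and the set of all drawn paths passes the tests of $P$. The output $S$ consists of the kept demands.

Let $A$ be random as in Theorem 1.1. Condition on $H$ and on $P$ being drawn. Any $p$ other paths are all drawn with probability at most the product of their masses. So each test fails with probability at most its risk. Hence
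$$\Pr[i\in S\mid i\in A]\ge\tfrac7{10}\cdot\tfrac45>\tfrac12 .$$
Drawing further paths can only make tests fail, which gives monotonicity.

It remains to route the kept paths. Form a join $\omega_P$ from three parts: the path $\tau_P$, the edges of $P'$ in the non-apex islands on $\tau_P$, and the join that Theorem 3.1 gives for the middle, if there is one. Call a zone *clear* if no kept path obstructs it.

**Lemma 4.3.** *The footprints of kept paths are disjoint. The routing $\omega$ avoids $F$ and has load at most $K$. Its load is at most 1, except on edges of $H$ in clear zones.*

*Proof:* The bags meeting a component of a footprint form a subtree. If two such subtrees intersect, one contains the highest bag of the other. So (a) makes the footprints disjoint. In particular, each edge of $T$ is used at most once, and each island is a non-apex node of at most one kept path.

By (b), an island that is the apex of a kept path is a non-apex node of none. Its load is at most $K$ by (d). Finally, suppose a kept path $P_0$ obstructs a zone. By (c), no other kept path has an apex island in that zone. So the load there is at most 1. ∎

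### 4.4. Spreading the Paths

Assume that some path is kept. Let $\nu=1$ if $G$ is nearly Eulerian, and $\nu=2$ otherwise. We apply Lemma 2.1 to $\nu$ copies of each join $\omega_P$, and show that the resulting load is at most $\nu$. This proves Theorem 1.1.

*4.4.1. Potentials.* A cell $Q$ is *active* if $d(c_Q,H)\le3\rho$ and the zone containing the boundary of $c_Q$ is clear. Then $E(B_Q)$ lies in that zone. Every closed walk in $B_Q$ is a sum of fundamental cycles of a breadth-first tree, and these have length at most $q$. So no closed walk in $B_Q$ separates a kept path.

We may therefore define $g_P^Q(y)$ as the parity of $\omega_P$ on any walk in $B_Q$ from $c_Q$ to $y$. Then $\sigma^Q$ has load zero. For an inactive cell we put $g^Q=0$.

*4.4.2. Levels.* Let $d_c(y)=d(y,X_c)$. A cell of colour $c$ uses the level function $\lfloor d_c/2\rfloor$, with one exception.

Suppose $G$ is nearly Eulerian. Every cycle of $X-o$ is a cut with only even nodes on one side, so $X-o$ is bipartite. Let $\chi$ be a proper colouring of it by 0 and 1. Round $(d_1(y)+d_2(y))/2$ and $(d_1(y)-d_2(y))/2$ to the nearest integers of parity $\chi(y)$, breaking ties downwards. Call the results $a(y)$ and $b(y)$.

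Along an edge of $X-o$, each of $a,b$ changes by an odd amount of absolute value less than 3, and so by $\pm1$. Hence exactly one of the integers
$$\lambda_1=(a+b)/2,\qquad \lambda_2=(a-b)/2$$
changes along the edge, and it changes by 1. Also $|\lambda_c-d_c/2|\le1$. Active cells do not contain $o$, because $o$ is remote. In the nearly Eulerian case, active cells of colours 1 and 2 use $\lambda_1$ and $\lambda_2$.

In all cases, the domain of $Q$ consists of its faces of level at most $D-1$, and its width is $D-2$. Order the cells by colour. Both assumptions of Section 2.3 hold. Domains of colour $c$ lie within $2D$ of $X_c$, so distinct ones are more than $2D$ apart.

*4.4.3. Disputes.* For inactive cells, any tree decomposition will do. For an active cell $Q$, apply (T3) to the coarse tree rooted at $c_Q$, and restrict the bags to $Q^+$.

A root path $\pi$ ending in $Q^+$ has at most $\kappa$ hops and length at most $3(\kappa+1)R$. Since $R=(\alpha+6)D$, it meets at most $n_0$ domains, where $n_0$ depends only on $\alpha$ and $\kappa$.

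Let $Q'$ be an active cell whose domain meets $\pi$. Then $B_{Q'}$ contains $\pi$, and also a coarse walk with $\kappa$ hops from $c_{Q'}$ to $\pi$. Since $\omega$ avoids the atom trees, $g^{Q'}$ changes only at hops, and each hop carries at most $2K$ copies. Thus at most $4\kappa K$ copies have value 1 under $g^{Q'}$ somewhere on $\pi$.

A disputed copy has value 1 in some active cell. Therefore $b_Q\le12\kappa Kn_0$. This bound does not depend on $D$, so we fix $D=12\kappa Kn_0+2$. An active cell is then charged at most once at each edge.

*4.4.4. The load.* Let $e=yz$, and consider the cells containing $y$ or $z$. There is at most one of each colour, and their centres are within $2R+1\le\rho$ of one another.

*Case 1: all of these cells are active.* Only charged copies use $e$. The cell of colour 3 is not charged, since no later cell contains $y$ or $z$. So the load is at most 2. In the nearly Eulerian case only one of $\lambda_1,\lambda_2$ changes along $e$, and the load is at most 1.

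*Case 2: none is active.* The blended potential vanishes at $y$ and $z$, so the load of $e$ is unchanged. If $e$ were an edge of $H$ in a clear zone, these cells would be active. By Lemma 4.3, the load is at most $\nu$.

*Case 3: $Q$ is active and $Q'$ is not.* Since $c_{Q'}\in B_Q$, its boundary lies in the same clear zone. So $Q'$ can be inactive only because $d(c_{Q'},H)>3\rho$. It follows that all the cells under consideration are free.

Suppose a copy of $P$ uses $e$ after blending. Either $e\in\omega_P$, in which case $e\in\tau_P$, or some active cell gives $P$ the value 1 at $y$ or $z$, in which case $P$ marks that face. Either way, $e$ lies in the footprint of $P$. Footprints are disjoint, so the load is at most $\nu$.

Each blended join contains a path between the ends of its demand. Every step is polytime, and in particular the cuts with at most $q$ edges can be enumerated. This completes the proof of Theorem 1.1. ∎

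### 4.5. Routing in Rounds

*Proof of Theorem 1.3:* Randomized rounding [20] gives each demand a path, with maximum load $\Lambda_0=O(L+\log m)$. We proceed in phases. Suppose the paths of the remaining demands have load at most $\Lambda\ge1$. Putting flow $1/\Lambda$ on each gives a solution of (1). In each round we sample $A$, apply Theorem 1.1, and remove the set $S$.

Consider an edge that still lies on more than $\Lambda/2$ of these paths. Let $N_A$ and $N_S$ count its demands in $A$ and in $S$. Then $\mathbb E N_S\ge\varepsilon/4$. Since $A$ is sampled independently, $\mathbb E N_S^2\le\mathbb E N_A^2\le2\varepsilon$. Hence
$$\Pr[N_S\ge1]\ \ge\ (\mathbb E N_S)^2/\mathbb E N_S^2\ \ge\ \varepsilon/32,$$
regardless of earlier rounds. By a Chernoff bound and a union bound, all loads are at most $\lfloor\Lambda/2\rfloor$ after $O(\Lambda+\log m)$ rounds, with high probability.

Summing over the phases gives $O(\Lambda_0+\log m\log(2\Lambda_0))=O(L+\log m\log\log m)$ rounds. ∎

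## 5. Conclusions

Our constants are very large, mainly because of the factor $4^q$ in Lemma 4.1. We have not removed the additive term in Theorem 1.3. Doing so would give a constant-factor approximation for path colouring in Eulerian planar graphs at every load. The obstacle in our approach is that one colouring would have to pass tests (B) and (C) for every path at all scales. It would also be interesting to extend the contention resolution scheme to node capacities, and to minor-closed families, where face potentials are not available.
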